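# Recursion over Lazy Data in Higher-order Logic: Decidable and Undecidable Cases

Claude

*Autonomous unpublished manuscript*

## Abstract

Structural recursion always defines a function on finite data. On lazy data, which may be infinite, the same equations can lack a total solution. This paper determines when the existence of a solution is decidable, for finite result types and for codatatypes with finitely many constructors of finite arity. If no constructor of a sort with more than one value has two arguments leading back to that sort, a fixedpoint criterion decides the question in polynomial space. For every other such codatatype the question is $\Pi^0_1$-complete. Consequently it is undecidable whether all polynomial self-maps of the finite powers of a finite groupoid have fixedpoints.

For lazy lists, a condition on groups settles whether the axiom of choice is needed. It applies to finite result types, and to lazy results built from finitely many constructors when the recursion steps do not look ahead. If the condition holds, descriptions define a solution. If it fails, every solution yields a set without the Baire property.

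**Key words.** higher-order logic, codatatypes, structural recursion, fixedpoints, undecidability

# 1 Introduction

Every function of higher-order logic (HOL) is total. Recursion equations must therefore be shown satisfiable before they are accepted as a definition. Paulson [14] gave HOL two methods of doing so: well-founded recursion, which consumes finite data, and corecursion, which produces lazy data.

His paper also exhibits a function that fits neither method. It flattens a lazy list of lazy lists:

$$\begin{aligned}\mathtt{Lflat}\ \mathtt{NIL} &= \mathtt{NIL}\\ \mathtt{Lflat}\,(\mathtt{CONS}\ M\ N) &= \mathtt{Lappend}\ M\,(\mathtt{Lflat}\ N)\end{aligned}$$

This is structural recursion over an argument that may be infinite. Scott's logic LCF accepts all such equations, at the price of partial elements and continuity. Paulson names the absence of general recursion as a weakness of HOL in comparison.

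Several sufficient conditions have appeared since. Matthews [13] and Lochbihler and Hölzl [10] handle functions such as filter. Manolios and Moore [12] show that tail recursion is always satisfiable. Cowles [6] allows one recursive call under a step function with a common fixedpoint. Manolios [11] has asked for general conditions under which a recursion equation has a total solution.

We seek conditions that are also necessary. The main result concerns structural recursion with a finite result type, over a codatatype with finitely many constructors of finite arity. It is a dichotomy.

- For *linear* codatatypes, such as lazy lists and lazy lists of lazy lists, satisfiability is decidable in polynomial space (Theorem 3).
- For all the others, such as lazy binary trees, it is $\Pi^0_1$-complete (Theorem 15).

So no sound, effective definition package can accept every consistent recursion over lazy trees. This holds even if the user may supply an arbitrary HOL proof.

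The second half may be surprising. A recursion with a finite result type is just a tree automaton, and by compactness the *positions* of an infinite tree can always be labelled in accordance with it. But a function must give equal subtrees equal values. That requirement alone causes the undecidability.

For lazy lists we also ask whether a solution can be defined without choice. The answer depends on the groups contained in the semigroup generated by the recursion steps (Theorems 5 and 7). These theorems allow certain lazy result types, and cover `Lflat` over finite element types.

§2 defines the problem and reduces it to finite systems of equations. §3 treats linear codatatypes, and §4 treats lazy lists without choice. §5 proves undecidability, while §6 draws consequences. §7 concludes and discusses related work. The proofs have not been mechanized.

# 2 Recursion over lazy data

HOL includes the axiom of choice, through the operator $\epsilon$. We use it freely except in §4.

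## 2.1 Codatatypes and folds

A *declaration* consists of finitely many sorts and finitely many constructors $c :: [\sigma_1,\ldots,\sigma_k]\Rightarrow\sigma$, where $k\ge0$. Every sort has at least one constructor. Let $T_\sigma$ be the set of well-sorted trees of sort $\sigma$, finite or infinite. We need two standard properties.

- **Corecursion.** A family of equations $x=p_x$, one for each variable, has a solution in trees provided no $p_x$ is a variable. The terms $p_x$ may contain constructors, variables and fixed trees. In particular, each $T_\sigma$ is non-empty.
- **The take-lemma.** Distinct trees differ at some finite depth.

An *algebra* $A$ has a non-empty set $A_\sigma$ for each sort and an operation $c^A$ for each constructor. It is *finite* if every $A_\sigma$ is finite, and is then given by tables. A *fold* is a family of functions $h::T_\sigma\Rightarrow A_\sigma$ satisfying

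$$h\,(c\ t_1\cdots t_k)=c^A\,(h\ t_1)\cdots(h\ t_k). \tag{1}$$

The *fold problem* for a fixed declaration asks whether a given finite algebra has a fold.

## 2.2 Systems of equations

A *system* is a set of sorted variables with one equation $x=c\ x_1\cdots x_k$ for each variable $x$. A *solution* in $A$ assigns elements to the variables so that the equations hold.

**Lemma 1** For a finite algebra $A$, the following are equivalent:

1. $A$ has a fold.
2. Every system has a solution in $A$.
3. Every finite system has a solution in $A$.

The same holds if the sets $A_\sigma$ are compact Hausdorff spaces and the operations are continuous, even with infinitely many constructors.

**Proof** Given a fold $h$ and a system, solve the system in trees by corecursion and apply $h$. Thus the first statement implies the second, which implies the third.

Assume the third. The families of functions $T_\sigma\Rightarrow A_\sigma$ form a compact product space. Equation (1), for one particular tree, defines a closed subset. It therefore suffices to satisfy (1) for the trees in a finite set $X$.

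Take a variable for each tree that is a member of $X$ or an immediate subtree of a member. Add a spare variable of each sort. A member $t=c\ t_1\cdots t_k$ of $X$ receives just this equation. Every other variable is equated with some constructor applied to spare variables. Solve this finite system, and extend the solution arbitrarily to the remaining trees. ∎

# 3 Linear codatatypes

Let *leads to* be the reflexive transitive closure of the relation "some constructor of sort $\sigma$ has an argument of sort $\tau$." A constructor of sort $\sigma$ is *branching* if two of its argument positions have sorts that lead to $\sigma$.

A sort is *trivial* if it contains only one tree. A declaration is *linear* if no non-trivial sort has a branching constructor.

## 3.1 The range of a fold

A *subalgebra* $B$ is a family of non-empty sets $B_\sigma\subseteq A_\sigma$ closed under the operations. A *translation* of $B$ is a composite of one or more maps of the form

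$$x\mapsto c^A\ b_1\cdots b_{j-1}\ x\ b_{j+1}\cdots b_k,$$

where the $b_i$ belong to $B$. It is *cyclic* if it takes some $B_\sigma$ to itself.

**Lemma 2** For any declaration, the range of a fold is a subalgebra in which every cyclic translation has a fixedpoint.

**Proof** Closure follows from (1). Given a cyclic translation, replace each of its constants $b_i$ by a tree that the fold $h$ maps to $b_i$. This yields a term $C[x]$ that is not a variable. By corecursion there is a tree $t=C[t]$. Then $h\ t$ is a fixedpoint. ∎

## 3.2 A decision procedure

For linear declarations the lemma has a converse.

**Theorem 3** A finite algebra for a linear declaration has a fold if and only if it has a subalgebra $B$ such that

- $B_\sigma$ is a singleton for every trivial sort $\sigma$, and
- every cyclic translation of $B$ has a fixedpoint.

The fold problem for a linear declaration is decidable in polynomial space.

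**Proof** The range of a fold satisfies both conditions.

Conversely, given $B$, we solve a finite system in $B$ and apply Lemma 1. A constructor of a trivial sort has only trivial argument sorts. So the variables of trivial sorts can be given the unique values available, and their equations hold.

Divide the other variables into the strongly connected components of the dependency graph. Solve each component after those it depends on. By linearity, no equation has two argument positions within its own component. A component is therefore either one non-recursive equation, which we evaluate, or a simple cycle. Going round the cycle gives a cyclic translation, and any fixedpoint of it solves the cycle.

To test the criterion, enumerate the families $B$. A cyclic translation without a fixedpoint can be guessed one factor at a time, storing only the table of the current composite. Savitch's theorem gives a deterministic polynomial-space procedure. ∎

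## 3.3 Lazy lists

Regard each $\mathtt{CONS}\ a$ as a unary constructor. For a result type $R$, the equations become

$$h\ \mathtt{NIL}=r_0,\qquad h\,(\mathtt{CONS}\ a\ w)=g_a\,(h\ w). \tag{2}$$

Call the functions $g_a::R\Rightarrow R$ the *steps*.

**Proposition 4** Let $R$ be finite, or more generally compact Hausdorff with continuous steps. The element type is arbitrary. Then (2) is satisfiable if and only if every composite of one or more steps has a fixedpoint. For finite $R$ and three possible elements, the problem is PSPACE-complete.

**Proof** Periodic lists give necessity. The recursive components of a finite system are simple cycles, so Lemma 1 gives sufficiency.

For hardness we use Kozen's theorem [9]: it is PSPACE-complete to decide whether deterministic automata $D_1,\ldots,D_k$ over $\{0,1\}$ accept a common word. Let their state sets be disjoint, with initial states $s_i$.

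Let $R$ consist of a point $*$ and all pairs $(q,b)$ of a state and a bit. The steps $0$ and $1$ fix $*$ and act on $q$ by the transition functions. A third step $\#$ sends $*$ to $(s_1,0)$. For $q$ in $D_i$, it sends $(q,b)$ to $(s_i,1-b)$ if $q$ is accepting and to $(s_i,0)$ otherwise.

If all the automata accept $w$, then performing $w$ followed by $\#$ has no fixedpoint.

Suppose there is no common word. A composite without $\#$ fixes $*$. Cyclic rotation preserves the existence of fixedpoints, so any other composite may be assumed to perform $w_1\#\cdots w_r\#$, where each $w_j$ is a word over $\{0,1\}$. Some $D_i$ rejects $w_1$. The composite then sends $(s_i,0)$ and $(s_i,1)$ to the same point $(s_i,b)$, which is a fixedpoint. ∎

# 4 Lazy lists without choice

Proposition 4 obtains its solution by compactness. This section asks when definite descriptions suffice. None of its proofs uses the axiom of choice.

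## 4.1 Steps that do not look ahead

The element type of the argument remains arbitrary. Let the result type $R$ be $T_\sigma$ for some declaration. Finite types are included, as enumerations.

Write $\mathtt{take}\ n\ x$ for the truncation of $x$ to depth $n$, and $R_n$ for the finite set of these truncations. Elements of $R$ correspond to coherent sequences of truncations.

We assume that the steps *do not look ahead*: $\mathtt{take}\ n\,(g_a\,x)$ depends only on $a$ and $\mathtt{take}\ n\ x$. This is automatic for enumerations. A step is not required to produce any output of its own.

The steps induce maps on $R_n$, and these generate a finite semigroup $S_n$. Truncation gives homomorphisms from $S_m$ to $S_n$ for $m\ge n$. A *subgroup* of $S_n$ is a subset that is a group under composition. Its unit is idempotent, but need not be the identity map.

The **group condition** says that, for every $n$, the members of each subgroup of $S_n$ have a common fixedpoint in $R_n$.

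## 4.2 Defining the fold

**Theorem 5** If the steps do not look ahead and the group condition holds, then a solution of (2) can be defined without choice.

**Proof** Ordinary recursion defines $h$ on finite lists. Consider an infinite list $w=[a_0,a_1,\ldots]$, and put

$$g[i,j)=g_{a_i}\circ\cdots\circ g_{a_{j-1}}.$$

Call $e\in S_n$ a *period* of $w$, with *witness* $H$, if $H$ is an infinite set of natural numbers and $g[i,j)$ induces $e$ whenever $i<j$ belong to $H$. Ramsey's theorem, which needs no choice on the natural numbers, provides a period in each $S_n$. Periods are idempotent. A period in $S_{n+1}$ induces one in $S_n$, with the same witness.

The periods thus form an infinite, finitely branching tree. Ordering the constructors gives canonical orderings of all the $R_n$ and $S_n$, so this tree has a leftmost infinite branch $(e_n)$.

Let $G_n$ be the group of invertible elements of the monoid $e_nS_ne_n$. The images of $G_m$ in $G_n$ decrease as $m$ grows. Let $K_n$ be their eventual value, first reached at $m(n)\ge n$. Then $K_{n+1}$ maps onto $K_n$.

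Each $K_n$ has common fixedpoints, and those of $K_{n+1}$ truncate to common fixedpoints of $K_n$. Taking another leftmost branch, we obtain $x\in R$ such that $K_n$ fixes $\mathtt{take}\ n\ x$ for every $n$. Now specify $h\ w$ by

$$\mathtt{take}\ n\,(h\ w)=\mathtt{take}\ n\,(g[0,i)\ x), \tag{3}$$

where $i$ is any member of any witness for $e=e_{m(n)}$.

We must show that the right side does not depend on $i$. If $i<j$ lie in the same witness, then $g[i,j)$ induces $e_n\in K_n$, so $i$ and $j$ give the same value.

Given two witnesses $H$ and $H'$, take $i<i'<j<j'$ with $i,j\in H$ and $i',j'\in H'$. Choose them so far apart that each of the three gaps contains members of both sets. Let $p,q,p'\in S_{m(n)}$ be induced by $g[i,i')$, $g[i',j)$ and $g[j,j')$.

The intervening points show that each of $p,q,p'$ is unchanged by multiplication by $e$ on either side. Also $pq=e=qp'$. Hence $p=pqp'=p'$, and $p\in G_{m(n)}$. So $g[i,i')$ induces a member of $K_n$, and $i$ and $i'$ give the same value.

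A witness for $e_m$, with $m$ large, serves for both $n$ and $n+1$. The truncations in (3) are therefore coherent, and define $h\ w$.

Finally, $w$ and its tail have the same periods and hence the same $x$. Adding one to each member of a witness for the tail gives a witness for $w$. Equation (3) now yields (2). ∎

If the element type and $R$ are finite, this definition can be written in the monadic second-order logic of infinite words. By Büchi's theorem [3], the infinite lists with any given value then form an $\omega$-regular set.

**Example 6** For `Lflat` over a finite element type, the steps are the functions $\mathtt{Lappend}\ M$. They do not look ahead and are closed under composition. Each is the identity or has a power that is constant on $R_n$. Every subgroup of $S_n$ is therefore trivial, and the theorem applies. The same reasoning covers filter.

## 4.3 When choice is needed

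**Theorem 7** Suppose the steps do not look ahead and the group condition fails. If (2) has a solution, then some subset of Cantor space lacks the Baire property.

**Proof** Let $G$ be a subgroup of $S_n$, with unit $e$, that has no common fixedpoint. An idempotent has fixedpoints, so $G$ has at least two elements and $G^\omega$ is a Cantor space.

For each $\gamma\in G$, take a non-empty finite list $u_\gamma$ whose composite step induces $\gamma$. Given a solution $h$, define

$$\phi(\gamma_0\gamma_1\cdots)=\mathtt{take}\ n\,(h\,(u_{\gamma_0}u_{\gamma_1}\cdots)).$$

Then $\phi(\gamma z)=\gamma(\phi\,z)$. The values of $\phi$ lie in $eR_n$, on which $G$ acts by permutations.

Suppose each of the finitely many fibres of $\phi$ has the Baire property. One of them is comeagre among the sequences with some non-empty prefix. Cancelling that prefix shows that $\phi$ has a constant value $x$ on a comeagre set. For each $\gamma$, there is a sequence $z$ such that both $z$ and $\gamma z$ lie in this set. Hence $\gamma x=x$ for all $\gamma$, a contradiction. ∎

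Let HOL⁻ be HOL with definite descriptions in place of $\epsilon$.

**Corollary 8** Assume ZF is consistent. For finite element and result types, with the steps given by tables, HOL⁻ proves (2) satisfiable if and only if the group condition holds. This is decidable.

**Proof** The group condition is here a finite check, and the proof of Theorem 5 goes through in HOL⁻. Conversely, ZF interprets HOL⁻. Shelah [16] proved that if ZF is consistent, then so is ZF with dependent choice and the assertion that all sets of reals have the Baire property. Now apply Theorem 7. ∎

**Example 9** Let $R=\{1,2,3\}\times\{0,1\}$. For $a\in\{1,2,3\}$, let $g_a(i,b)$ be $(i,b)$ if $i=a$ and $(i,1-b)$ otherwise. The steps generate a group of order four. Each member has a fixedpoint, but no fixedpoint is common to all. HOL proves this recursion satisfiable; HOL⁻ cannot, if ZF is consistent.

# 5 Branching codatatypes

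With a branching constructor, translations no longer tell the whole story.

**Example 10** On pairs of bits, define

$$(i,b)\cdot(j,b')=\begin{cases}(i,0)&\text{if }i\ne j;\\(i,1-b)&\text{if }i=j.\end{cases}$$

A translation that passes only through left arguments preserves $i$, and resets the bit for some $i$. A translation that passes through a right argument has a constant square. So every translation has a fixedpoint. Yet the tree $t=t\cdot t$ can be given no value.

In this example a variable guesses $i$ by referring to itself, and the bit rejects a bad guess. We shall use this device to impose arbitrary local constraints. First we construct constraints that express the halting problem.

## 5.1 Pyramids

Let $\delta$ be a binary operation on a finite set $\Gamma$. Extend it to non-empty words by

$$\delta^*(a)=a,\qquad \delta^*(a\,w\,b)=\delta(\delta^*(a\,w),\ \delta^*(w\,b)),$$

where $w$ may be empty. The computation forms a pyramid over the word. This is a trellis automaton [7]. The next lemma is standard; a proof is included for completeness.

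**Lemma 11** From a Turing machine one can compute $\Gamma$, $\delta$, two letters $\mathtt{blank},\mathtt{start}\in\Gamma$ and a set $F\subseteq\Gamma$ with the following property. The machine halts on the empty tape if and only if $\delta^*(w)\in F$ for some non-empty word $w$ over the two letters.

**Proof** Use a two-way infinite tape, recording the state in the scanned cell. The next content of a cell is a function $\tau$ of three adjacent cells. On pairs of cells, put

$$\delta_0((a,b),(c,d))=(\tau(a,b,c),\ \tau(b,c,d)).$$

If $w$ lists $n$ adjacent pairs of the initial tape, then by induction $\delta_0^*(w)$ is the content of the two middle cells at time $n-1$.

Let `start` be the pair consisting of the initially scanned cell, numbered $0$, and its blank right neighbour. Let `blank` be a pair of blank cells. The word $\mathtt{blank}^m\,\mathtt{start}\,\mathtt{blank}^{m'}$ yields cells $m'-m$ and $m'-m+1$ at time $m+m'$. These pairs cover every cell the head can have reached at that time. So the machine halts just if some word with exactly one `start` yields a pair containing a halting state.

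Give each value two more components: the first letter of the word, and its number of `start` letters, counted up to two. Both can be computed from the corresponding components for $a\,w$ and $w\,b$. Let $F$ require a halting state and a count of one. ∎

## 5.2 Testing equality by colouring

A *graph* is a finite set of nodes, each having a label and three pointers $l$, $r$, $u$ to nodes. The labels are `blank`, `start` and `inner`. Nodes with the first two labels are *leaves*. We write $x.lr$ for the node reached from $x$ by following $l$ and then $r$, and similarly for other paths. A *sink* is an inner node whose pointers all lead to itself.

Pyramids satisfy $x.lr=x.rl$. We cannot test this equation by comparing colours, for no finite colouring separates all pairs of distinct nodes. But three colours can separate each node from its image under one given function, unless the two coincide [8]. The pointer $u$ reduces the equation to two tests of that kind.

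A *marking* gives each node $x$ two colours $c_1(x),c_2(x)\in\{0,1,2\}$ and a value $v(x)\in\Gamma\cup\{\mathtt{none}\}$. Say that $x$ *looks closed* if

$$c_1(x)=c_1(x.lru)\quad\text{and}\quad c_2(x.lr)=c_2(x.lrurl).$$

The marking is *legal* if every node $x$ satisfies three conditions:

1. If $x$ is a leaf, then $v(x)$ is its label.
2. Suppose $x$ is inner and $v(x.l),v(x.r)\in\Gamma$. If $x.l$ and $x.r$ are both leaves, or if they are both inner and $x$ looks closed, then $v(x)=\delta(v(x.l),v(x.r))$.
3. $v(x)\notin F$.

**Lemma 12** If the machine halts, some graph has no legal marking. If it does not halt, every graph has a legal marking, and any one chosen sink can be given the mark $(0,0,\mathtt{none})$.

**Proof** Suppose $\delta^*(a_1\cdots a_n)\in F$. Take as nodes the intervals $[i,j]$ with $1\le i\le j\le n$. Label $[i,i]$ by $a_i$ and the others by `inner`. Put

$$[i,j].l=[i,j-1],\qquad [i,j].r=[i+1,j],\qquad [i,j].u=[i-1,j+1]$$

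whenever these intervals exist, and set the remaining pointers arbitrarily.

If $x=[i,j]$ with $j-i\ge2$, then $x.lru=x$ and $x.lrurl=x.rl=x.lr$. Thus $x$ looks closed under every marking. Conditions 1 and 2 force $v([i,j])=\delta^*(a_i\cdots a_j)$, and condition 3 fails at $[1,n]$.

Now suppose the machine does not halt, and consider any graph. For a function $f$ on a finite set, there is a 3-colouring that gives $x$ and $f\,x$ different colours unless $f\,x=x$. To obtain it, colour the cycles first, and then the other points in order of their distance from a cycle.

Let $c_1$ be such a colouring for $x\mapsto x.lru$, and $c_2$ one for $z\mapsto z.url$. Permute the colours so that the chosen sink receives $0$ in both. If $x$ looks closed, then $x.lru=x$ and $x.lr=x.lrurl$. Therefore $x.lr=x.rl$.

Define inductively when a node *spells* a word. A leaf spells its label. An inner node $x$ spells $a\,w\,b$ if $x.l$ spells $a\,w$ and $x.r$ spells $w\,b$. By induction on length, each node spells at most one word. In particular a sink spells none.

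Put $v(x)=\delta^*(w)$ if $x$ spells $w$, and $v(x)=\mathtt{none}$ if it spells nothing. Condition 1 is immediate, and condition 3 follows from Lemma 11. Condition 2 has two cases:

- If $x.l$ and $x.r$ are leaves labelled $a$ and $b$, then $x$ spells $a\,b$.
- If they are inner and spell $a\,w$ and $w'\,b$, then $x.lr$ spells $w$ and $x.rl$ spells $w'$. Since $x$ looks closed, these two nodes coincide. So $w=w'$, and $x$ spells $a\,w\,b$.

In both cases the definition of $\delta^*$ gives the required equation. ∎

## 5.3 From constraints to equations

Legality at a node depends on paths of length at most five. Let a *view* be a function giving a label and a mark for each such path. There are finitely many views. Every node of a marked graph has one. Let $i_0$ be the view of a sink marked $(0,0,\mathtt{none})$.

For a label $\lambda$ and views $i,i_l,i_r,i_u$, let $\mathtt{ok}(\lambda,i,i_l,i_r,i_u)$ say that

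- $i$ gives the label $\lambda$ to the empty path;
- $i(d\,p)=i_d(p)$ for each pointer $d$ and each path $p$ of length at most four;
- conditions 1–3, read from $i$, hold at the empty path.

The views of a legal marking satisfy `ok` at every node. Conversely, suppose views $i_x$ are assigned to the nodes so that `ok` holds everywhere. By induction on the length of $p$, the entry $i_x(p)$ equals the entry of $i_{x.p}$ at the empty path. The entries at the empty path therefore form a legal marking.

Let $\Delta$ be the one-sorted declaration with a constant `NIL` and, for each of the three labels, a constructor $\mathtt{NODE}_\lambda$ of four arguments. Define a finite algebra $A$ whose elements are pairs of a view and a bit:

$$\mathtt{NIL}^A=(i_0,0)$$

$$\mathtt{NODE}^A_\lambda\,(i,b)\,(i_l,b_l)\,(i_r,b_r)\,(i_u,b_u)=\begin{cases}(i,0)&\text{if }\mathtt{ok}(\lambda,i,i_l,i_r,i_u);\\(i,1-b)&\text{otherwise.}\end{cases}$$

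The first argument is meant to be the variable being defined. The operation cannot check this, so the proof must allow for every other way of connecting it.

**Lemma 13** The algebra $A$ has a fold if and only if the machine does not halt.

**Proof** Suppose $A$ has a fold. Given a graph, form the system

$$x=\mathtt{NODE}_{\lambda(x)}\ x\ (x.l)\ (x.r)\ (x.u),$$

where $\lambda(x)$ is the label of $x$. It has a solution by Lemma 1. Since $b=1-b$ is impossible, `ok` holds at every node. Thus every graph has a legal marking, and the machine does not halt.

Conversely, suppose the machine does not halt, and consider any finite system. Call the first argument in a `NODE` equation the *source* of the variable being defined. Following sources from any variable leads either to a `NIL` equation or into a cycle. Choose one *leader* on each cycle.

Let $o$ be a new node. Define $\rho(x)$ to be the leader of the cycle reached from $x$, or $o$ if a `NIL` equation is reached. A variable and its source have the same image under $\rho$.

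Form a graph on the leaders and $o$, making $o$ a sink. A leader with equation $x=\mathtt{NODE}_\lambda\ y\ y_l\ y_r\ y_u$ receives the label $\lambda$ and the pointers $x.d=\rho(y_d)$. By Lemma 12 this graph has a legal marking in which $o$ has the view $i_0$.

Give each variable $x$ the view of $\rho(x)$. This satisfies the first component of every equation. Moreover, `ok` holds in the equation of each leader. That equation therefore requires the bit $0$, whatever the bit of the source.

Give the bit $0$ to the leaders and to the variables equated with `NIL`. Every other variable reaches one of these in finitely many source steps. Compute its bit from its equation, by induction on that number of steps. This solves the system, and Lemma 1 yields a fold. ∎

## 5.4 Transfer to any non-linear declaration

A *pattern* is a finite well-sorted term with distinct variables.

**Lemma 14** Fix a declaration that is not linear. From a finite $\Delta$-algebra $A$ one can compute a finite algebra $A'$ for that declaration, such that $A'$ has a fold if and only if $A$ does.

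**Proof** Let $\sigma$ be a non-trivial sort with a branching constructor. There is a pattern of sort $\sigma$ containing two variables of sort $\sigma$. Nesting copies of it yields as many such variables as we like. By the take-lemma, there are also two patterns of sort $\sigma$ with no common instance.

Reserve four of the variables as *arguments*. Fill some of the others with these two patterns, in different combinations. We obtain patterns $P_{\mathtt{NIL}}$ and $P_\lambda$, one for each label, no two of which have a common instance.

Consider the following recursion for $\phi::T_\sigma\Rightarrow A$:

$$\phi\ t=\begin{cases}\mathtt{NODE}^A_\lambda\,(\phi\,t_1)\cdots(\phi\,t_4)&\text{if $t$ matches $P_\lambda$ with arguments }t_1,\ldots,t_4;\\ \mathtt{NIL}^A&\text{if $t$ matches no }P_\lambda.\end{cases} \tag{4}$$

This is a $\Delta$-system whose variables are trees. It has a solution if $A$ has a fold.

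Conversely, let $\phi$ satisfy (4). Given a finite $\Delta$-system, replace its constructors by the corresponding patterns, filling unused pattern variables with arbitrary trees. Solve the resulting equations by corecursion and apply $\phi$. This solves the system in $A$. So (4) is satisfiable just if $A$ has a fold.

It remains to remove the nested patterns. Let $d$ bound their depth. An element of $A'_\tau$ is a tree of sort $\tau$ cut off below depth $d$, with each remaining node annotated by an element of $A$.

The operation for a constructor $c$ places $c$ above its arguments and cuts off the result below depth $d$. If the sort is $\sigma$, it annotates the root with the right side of (4), reading the values $\phi\,t_j$ from the annotations. For other sorts it uses $\mathtt{NIL}^A$.

Given a solution $\phi$ of (4), annotate each subtree of sort $\sigma$ by its value and all other subtrees by $\mathtt{NIL}^A$. Cutting off below depth $d$ yields a fold for $A'$.

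Given a fold $h$ for $A'$, let $\phi\ t$ be the root annotation of $h\ t$. By induction on depth, each node of $h\ t$ carries the constructor and the $\phi$-value of the corresponding subtree of $t$. Hence $\phi$ satisfies (4). ∎

We can now complete the dichotomy.

**Theorem 15** For every declaration that is not linear, the fold problem is $\Pi^0_1$-complete.

**Proof** By Lemma 1, a finite algebra has no fold just if some finite system has no solution. This is a recursively enumerable condition. Lemmas 13 and 14 reduce non-halting to the existence of a fold. ∎

HOL is sound and its theorems are recursively enumerable. So for each non-linear declaration there is a finite algebra that has a fold, although HOL can neither prove nor refute this.

# 6 Consequences

## 6.1 Two recursive calls

The theorem also limits recursion over arguments that are not lazy at all. Consider the scheme

$$f\ x=\mathtt{if}\ P\ x\ \mathtt{then}\ a\ \mathtt{else}\ g\,(f\,(l\ x))\,(f\,(r\ x)), \tag{5}$$

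where $x$ is a natural number. In the spirit of the results on tail recursion, we might want a condition on $g$ and $a$ that makes termination proofs unnecessary.

**Corollary 16** Given a binary operation $g$ on a finite set and an element $a$, it is $\Pi^0_1$-complete to decide whether (5) has a total solution for all $P$, $l$ and $r$.

**Proof** Take the declaration with one constant and one binary constructor, which is not linear. Each choice of $P$, $l$, $r$ defines a system. Every finite system is part of one of these. By Lemma 1 the question is equivalent to the existence of a fold. ∎

For one recursive call, Proposition 4 supplies the exact condition.

## 6.2 Recursive predicates

For a single predicate defined by flat patterns, the Knaster-Tarski theorem already accounts for every non-constant solution.

**Proposition 17** A one-sorted algebra on the truth values has a fold if and only if either some constant function is a fold or all the operations are monotone.

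**Proof** Monotone operations give a fold by the Knaster-Tarski theorem. A non-constant fold has both truth values in its range. If some operation were not monotone, negation would then be a translation, contradicting Lemma 2. ∎

Nested patterns destroy this simple picture.

**Corollary 18** Fix a declaration that is not linear. Consider definitions of one predicate by case analysis on nested patterns, where each case is a Boolean combination of calls on proper subtrees at fixed positions. Their satisfiability is undecidable.

**Proof** Modify the proof of Lemma 14. Code the elements of $A$ by strings of $k\ge1$ bits, and fix a decoding function on all such strings. Take patterns $W_1,\ldots,W_k$ of sort $\sigma$, each with one argument of sort $\sigma$, no two having a common instance. Say that $t$ *wraps* $t'$ at level $j$ if it matches $W_j[\cdots W_1[y]\cdots]$ with $t'$ in place of $y$.

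If $t$ wraps $t'$ at level $j$, require $\psi\ t$ to be bit $j$ of the code of $\mathtt{val}\ t'$. Otherwise require $\psi\ t$ to be false. Here $\mathtt{val}\ t'$ abbreviates the right side of (4) for $t'$, with each $\phi\,t_i$ replaced as follows. If $t_i$ wraps a tree at level $k$, decode the values of $\psi$ on its $k$ layers. If not, use $\mathtt{NIL}^A$.

For a solution $\psi$, the decoded element equals `val` of the wrapped tree. So `val` solves the $\Delta$-system obtained from (4) by unwrapping each argument. Conversely, the bits of any solution of that system give a solution $\psi$.

Every finite $\Delta$-system can be realized by trees as before, with the arguments wrapped. Hence $\psi$ exists just if $A$ has a fold. ∎

## 6.3 A comparison with LCF

LCF secures general recursion by imposing an ordering on each type. One might hope for a weaker discipline that recognizes exactly those sets of operations for which all recursion equations are solvable.

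A *groupoid* is a set with a binary operation. A map from $B^n$ to $B^n$ is *polynomial* if its components are built from variables, elements of $B$ and that operation. Say that $B$ *supports recursion* if every such map, for every $n$, has a fixedpoint.

**Corollary 19** It is undecidable whether a finite groupoid supports recursion. When it does not, the least offending $n$ has no computable bound in terms of the size of the groupoid.

**Proof** Consider a finite algebra with one constant $a$ and one binary operation. We claim that it has a fold just if some subgroupoid containing $a$ supports recursion.

If there is such a subgroupoid, it solves every finite system, so Lemma 1 gives a fold.

Conversely, let $B$ be the range of a fold $h$. Given polynomial equations $x_i=p_i(x_1,\ldots,x_n)$ over $B$, replace each constant by a tree with that value. Give one arbitrary tree to the variables on each cycle of equations of the form $x_i=x_j$, and eliminate the other equations of that form. Solve the rest by corecursion and apply $h$.

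There are finitely many subgroupoids, so a decision procedure would contradict Theorem 15. For fixed $n$, the finitely many polynomial maps can be computed and tested. A computable bound on $n$ would therefore give a decision procedure. ∎

Ordered sets behave quite differently. Roddy [15] proved that a product of two finite partial orders has the fixedpoint property for monotone maps if both factors do. For those maps it suffices to test $n=1$.

# 7 Conclusions

For finite declarations and finite result types, the boundary is now known. A definition package can be complete for structural recursion over linear codatatypes, and over no others. For lazy lists it can also tell whether the definition depends on the axiom of choice.

Earlier work gives sufficient conditions, usually for more general result types. Matthews [13] and Blanchette et al. [2] obtain unique solutions; the latter's friendly operations resemble our steps that do not look ahead. Lochbihler and Hölzl [10] use orderings and continuous extensions. Capretta, Uustalu and Vene [4] study algebras in which every system has exactly one solution. Adámek, Milius and Velebil [1] study algebras with a coherent choice of solutions. The present paper asks only for existence, which is what consistency requires. I know of no earlier proof that this is undecidable for finite algebras.

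Several ingredients are borrowed. The Ramsey argument of Theorem 5 goes back to Büchi [3], and its finite case is close to Wilke's algebraic treatment of infinite words [17]. Theorem 7 adapts the familiar category argument against parity functions on infinite sequences. Mongy showed that equality tests between subtrees make the emptiness problem for tree automata undecidable; see Comon et al. [5]. Our algebras have no such tests. The work of §5 is to recover enough of them from the fact that a fold is a function.

Two questions remain open here. The folds of §5 come from compactness, so the proof does not show whether the existence of a choice-free fold on lazy trees is decidable. Also, the algebras of Theorem 15 grow with the Turing machine. With flat patterns and varying constructors, Proposition 17 decides the case of two result values; I do not know whether the problem is decidable for each larger fixed result type.
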